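# PAIRWISE SAMPLE SIZES DETERMINE WHAT CAN BE LEARNED ABOUT A WELL-CONDITIONED GAUSSIAN, UP TO A SUBPOLYNOMIAL FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the variables of a Gaussian graphical model are never all recorded together, guarantees are usually written in terms of the pairwise sample sizes $n_{ij}$. These counts ignore which larger groups were recorded together, and their use has been justified one problem at a time. We prove a comparison theorem that covers all problems at once, for centered Gaussians whose covariance eigenvalues lie in a fixed interval $[1,\kappa]$. Let $A$ and $B$ be fixed designs that measure every pair, and let $M$ be the number of scalar measurements in $B$. Fix $\delta\in(0,1)$, and suppose that $M$ is large and $n^B_{ij}\ge M^\delta n^A_{ij}$ for all $i,j$. Then any function of the covariance that can be estimated from $A$, over any class and in any pseudometric, can be estimated from $B$ with the same accuracy up to a factor $O(\delta^{-2})$. Exact graph recovery, neighborhood recovery and composite tests transfer with no loss of accuracy. The factor $M^\delta$ cannot be replaced by a constant, and the theorem cannot be obtained by simulating one design from the other. The result is information-theoretic and makes no claim about running time.

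***Index Terms*—** Graphical Model, Missing Data, Pairwise Sample Sizes, Minimax Theory, Comparison of Experiments

## 1. INTRODUCTION

In neuronal recordings, single-cell sequencing and sensor networks, each session records only some of the variables [1, 2, 3, 4]. Zheng and Allen [1] studied Gaussian graphical models in this setting. They described the data only by the number $n_{ij}$ of joint measurements of each pair, and allowed arbitrary overlaps. Their neighborhood estimator needs order $(d^2+\theta_{\min}^{-2})\log p$ samples on the relevant pairs, where $p$ is the dimension, $d$ the degree and $\theta_{\min}$ the smallest nonzero regression coefficient. Complete data need only $d$ in place of $d^2$, and they attribute the gap to the absence of simultaneous measurements.

This raises two questions. (i) Is there any problem for which simultaneous measurement is much more informative than measuring each pair equally often? (ii) When the $n_{ij}$ differ, do they determine what can be learned, or does the rest of the measurement pattern matter?

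Earlier work treats particular problems, including sparse regression [5], low-rank, bandable and sparse covariance estimation [6, 7], precision matrix estimation [8], and inference on edges [2]. These analyses control the error of an entrywise covariance estimate. They do not apply to a problem whose optimal procedure is unknown.

The classical route to a general statement is to simulate one experiment from another [9]. The closest results of that kind compare Wishart matrices with matrices of independent Gaussian entries. For identity covariance the two laws merge when $n\gg p^3$ [10]. Bresler and Harbuzova [11] give reductions for sparse rank-one spikes in regimes with $n\gtrsim p$. We show that simulation cannot answer our questions when $n\ll p$, and we answer them by a different method.

### 1.1. Contributions

Our results concern fixed designs and covariance matrices with eigenvalues bounded above and below.

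- We prove that the pairwise sample sizes, including the diagonal ones, govern every estimation and testing problem up to a subpolynomial factor in the sample sizes (Theorem 1). No sparsity, incoherence or smoothness is assumed.
- Consequently, whatever can be learned from $n$ complete samples can be learned from any design that measures each pair $n(np)^\delta$ times, for fixed $\delta>0$ and large $np$ (Corollary 1).
- We show that an unbounded overhead is necessary. We also show that synthesizing even one complete sample from separately measured pairs requires order $p$ samples per pair (Theorem 2).

## 2. PROBLEM SETTING

**Notations:** For an array $\xi$, $|\xi|$ is its Euclidean (Frobenius) norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. Mutual information is $I$ and the identity matrix is $\mathrm{Id}$. The symbols $g,g',g_k$ denote fresh standard Gaussian vectors.

We consider

$$x\sim\mathcal N(0,\Sigma),\qquad \Sigma\in\mathcal S\subseteq\{\Sigma\in\mathbb R^{p\times p}:\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}\}.\tag{1}$$

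Any known two-sided eigenvalue bound takes this form after rescaling.

A *design* $E$ is a finite list of sessions $V_t\subseteq[p]$. Session $t$ reveals the coordinates $V_t$ of an independent copy of $x$. For all $i,j$, including $i=j$, let $n^E_{ij}=\#\{t:i,j\in V_t\}$. Let $\mathrm{size}(E)=\sum_t\#V_t$. We write $E+F$ for the concatenation of two designs and $mE$ for $m$ replicates of $E$.

For a $p\times p$ matrix $H$, let $H_E$ be the block diagonal matrix with blocks $H_{V_t,V_t}$. The stacked data of $E$ have law $\mathcal N(0,\Sigma_E)$, and

$$|H_E|^2=\sum_{i,j}n^E_{ij}H_{ij}^2.\tag{2}$$

A *problem* is a class $\mathcal S$ together with a map $\theta$ from $\mathcal S$ to a pseudometric space $(\mathcal T,\rho)$. A design *solves* the problem at accuracy $r\ge0$ with error $\varepsilon$ if some randomized estimator satisfies
$$\mathbb P_\Sigma\big(\rho(\widehat\theta,\theta(\Sigma))>r\big)\le\varepsilon\quad\text{for all }\Sigma\in\mathcal S.$$
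Graph selection, neighborhood selection and testing are cases with $r=0$ and the discrete metric.

### 2.1. Estimator

By the minimax theorem it will suffice to treat a prior $\pi$ on finitely many covariance matrices. A *label* is a finite-valued random variable $Z$ jointly distributed with $\Sigma$. We write $\pi_z$ for the law of $\Sigma$ given $Z=z$. For an experiment $W$, such as a design, $I(Z;W)$ always refers to fresh data that are conditionally independent of $Z$ given $\Sigma$. Define

$$\Gamma_\lambda(W;\pi)=\max_Z\,\{I(Z;W)-\lambda I(Z;\Sigma)\}.\tag{3}$$

This is the information bottleneck objective [12, 13]. We call $Z$ *$(W,\lambda)$-pure* if $\Gamma_\lambda(W;\pi_z)=0$ for every $z$.

Suppose that $A$ solves the problem, but our data come from $B$. The estimator proceeds as follows.

1. Split $B$ into blocks with comparable pairwise sample sizes.
2. In each of a bounded number of rounds, take a maximizer of (3) for a noisy version of some unused blocks. Sample that label from its posterior given the data of those blocks. Keep the sample, condition the prior on it, and discard the data.
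3. Draw $\Sigma'$ from the resulting distribution and output $\theta(\Sigma')$.

We will show that the retained labels are almost pure for replicates of $A$, although $A$ is never observed. Since $A$ solves the problem, this forces $\theta$ to be almost constant given the labels.

## 3. THEORETICAL GUARANTEES

We first state the comparison theorem and then discuss its consequences and limits. The proofs of both theorems are in Section 4.

### 3.1. Main Result: Comparison of Designs

**Theorem 1.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. There are an absolute constant $C_0$ and a number $M_0=M_0(\kappa,\delta)$ with the following property. Let $A,B$ be designs, let $M\ge\max\{\mathrm{size}(B),M_0\}$, and suppose that*

$$n^B_{ij}\ge M^\delta\max\{n^A_{ij},1\}\quad\text{whenever }n^A_{ij}+n^B_{ij}>0.\tag{4}$$

*If $A$ solves a problem in model (1) at accuracy $r$ with error $1/3$, then $B$ solves it at accuracy $C_0r/\delta^2$ with error $1/M$.*

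**Remark 1.** In the setting of [1] every pair is measured, so (4) reads $n^B_{ij}\ge M^\delta n^A_{ij}$. The comparison is entrywise, and the counts may differ greatly across pairs. The constants do not depend on $p$, the class, the functional or the metric.

**Remark 2.** An eigenvalue condition is necessary. Let $x_3=x_1+x_2+\sigma\xi$, where $x_1,x_2,\xi$ are independent standard Gaussians. One complete sample distinguishes $\sigma=\epsilon$ from $\sigma=10\epsilon$. As $\epsilon\to0$, the law of every pair has the same nondegenerate limit under both hypotheses.

### 3.2. Consequences and Limits of the Comparison

**Corollary 1.** *Fix $\kappa$ and $\delta\in(0,1)$, and consider any problem in model (1). In each case below, accuracy $r$ with error $1/3$ transfers to accuracy $O(r/\delta^2)$ with error $1/3$.*

1. *From $n$ complete samples to any design with $\min_{i,j}n_{ij}\ge n(np)^\delta$, provided $np$ is large enough.*
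2. *From a design $A$ to $\lceil N^\delta\rceil$ replicates of any design $B$ with $n^B\ge n^A$ entrywise, provided $N=\mathrm{size}(B)$ is large enough.*

*Proof.* For part 1, keep $\lceil n(np)^\delta\rceil$ sessions for each pair. The remaining design has size at most $(np)^4$, so Theorem 1 applies with $M=(np)^4$ and exponent $\delta/4$. For part 2, use $M=N^2$ and exponent $\delta/2$. ∎

**Remark 3.** Part 1 answers question (i). Under (1), any sample size that suffices for complete data also suffices per pair, up to $(np)^\delta$, when it is imposed on all pairs. So when $d$ and $n$ are powers of $p$, an extra factor $d$ is not an information-theoretic cost of non-simultaneous measurement. Part 2 answers question (ii), since it applies in both directions to designs with equal counts.

Let $D_R$ be the design that measures each pair $R$ times, in separate sessions of size two.

**Theorem 2.** *Let $\kappa=3$. There are absolute constants $c,C>0$ such that the following hold.*

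*(a) For every integer $R\ge1$ there is a two-valued problem, in dimension $p\le\exp(CR^2\log 2R)$, that one complete sample solves exactly with error $1/3$. Every estimator based on $D_R$ has worst-case error at least $0.49$ on this problem.*

*(b) For large $p$ and $R\le cp$, no randomized function of the data of $D_R$ is within total variation distance $1/50$ of $\mathcal N(0,\Sigma)$ for all $\Sigma$ with $\mathrm{Id}\preceq\Sigma\preceq3\,\mathrm{Id}$.*

**Remark 4.** By (a), $M^\delta$ in Theorem 1 cannot be replaced by a small multiple of $\sqrt{\log M/\log\log M}$. By (b), a reduction that synthesizes complete data loses a factor of order $p$ when $n=1$.

## 4. PROOFS

### 4.1. Preliminaries

All priors have finite support. Constants $C$ depend only on $\kappa$ and on the fixed parameters $\delta,\eta,J$ below, and $M$ is large in terms of these.

The objective in (3) equals $\varphi(\pi)-\mathbb E\varphi(\pi_Z)$, where $\varphi(\pi)$ is $I_\pi(\Sigma;W)$ minus $\lambda$ times the entropy of $\pi$. Since $\varphi$ is continuous on the simplex, Carathéodory's theorem shows that the maximum is attained. Appending to a label $Z$ a maximizer under each $\pi_z$ gives

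$$\Gamma_\lambda(W;\pi)\ge I(Z;W)-\lambda I(Z;\Sigma)+\mathbb E\,\Gamma_\lambda(W;\pi_Z).\tag{5}$$

Hence every maximizer is pure. This parallels the decompositions of measures in [15].

A *degradation* of $W$ is an experiment obtained from it by a fixed Markov kernel. The value $\Gamma_\lambda$ does not increase under degradation, or when $\lambda$ increases. For a design $E$, comparison with the standard Gaussian law gives
$$0\le\Gamma_\lambda(E;\pi)\le I(\Sigma;E)\le\kappa\,\mathrm{size}(E).$$
We write $\widetilde E$ for the data of $E$ plus standard Gaussian noise.

For a label $Z$, define
$$\mathrm{dist}(\xi\mid Y)=\|\xi-\mathbb E[\xi|Y]\|,\qquad \Delta(\xi\mid Y)=\|\mathbb E[\xi|Z,Y]-\mathbb E[\xi|Y]\|.$$
Note that $\mathrm{dist}(\xi\mid Y)$ is the $L^2$ distance from $\xi$ to the functions of $Y$.

We use two published results. The I-MMSE formula [17], applied with and without conditioning on $Z$, gives for square-integrable $\xi$

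$$I(Z;\xi+g\mid Y)=\int_0^1w\,\Delta(\xi\mid w\xi+g,Y)^2\,dw.\tag{6}$$

Talagrand's inequality [18] says that any law $\mu$ can be coupled with $\mathcal N(0,K)$ at mean squared distance at most $2\lambda_{\max}(K)\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,K))$.

**Blocks.** Assume (4). Let $P=\lceil M^{\delta/2}\rceil$ and $\nu=n^B/(2P)$, so that $n^A\le\nu$ entrywise. We use three terms.

- A *block* is a design $E$ with $\nu\le n^E\le3\nu$.
- A *$k$-bundle* is a concatenation of $k$ blocks.
- A design $E$ is *$k$-small* if $n^E\le k\nu$.

A $k$-bundle is $3k$-small, and a $k$-small design has size at most $kM$.

The design $B$ splits into $P$ blocks. To see this, assign its sessions to $P$ parts uniformly at random. There are at most $M^2$ measured pairs. The count of each one in each part is binomial with mean $2\nu_{ij}\ge M^{\delta/2}/2$. Chernoff's bound and a union bound give the claim.

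### 4.2. Conditional Expectations under a Pure Prior

Call a random vector $Y$ *$m$-stable* if two conditions hold. First, $Y\mid\Sigma\sim\mathcal N(0,K_\Sigma)$ with $\mathrm{Id}\preceq K_\Sigma\preceq(\kappa+1)\mathrm{Id}$. Second, every square-integrable function $\Phi$ of $m$ conditionally independent copies of $Y$ satisfies

$$\mathrm{Var}(\mathbb E[\Phi|\Sigma])\le\mathbb E\,\mathrm{Var}(\Phi|\Sigma).\tag{7}$$

The first lemma is the known link between strong data processing and maximal correlation; see [14].

**Lemma 1.** *If $\Gamma_{1/2}(mE;\pi)=0$, then (7) holds for $m$ copies of any degradation of $E$.*

*Proof.* Let $W$ be the data of $mE$, and let $G(\Sigma)$ be centered. Take $Z=\pm1$ with conditional probabilities $(1\pm tG)/2$. Expanding $I(Z;W)\le\frac12I(Z;\Sigma)$ as $t\to0$ gives $\|\mathbb E[G|W]\|^2\le\frac12\|G\|^2$.

For $G=\mathbb E[\Phi|\Sigma]-\mathbb E\Phi$ we have $\|G\|^2=\mathrm{Cov}(\mathbb E[G|W],\Phi)$. So $\|G\|^2\le\frac12\mathrm{Var}\,\Phi$, which is (7). For a degradation, average $\Phi$ over the kernel. This preserves the left side of (7) and does not increase the right side. ∎

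Fix an integer $J\ge1$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the polynomials in $Y$ of degree at most $J$, applied entrywise to arrays. Call $\phi\in L^2$ *admissible* if $\mathbb E[\phi|\Sigma,Y]$ is affine in $Y$ for each $\Sigma$. The constants in the next two lemmas do not depend on the dimension.

**Lemma 2.** *If $Y$ is $m$-stable and $\phi$ is admissible, then $\|\mathbb E[\phi|Y]-\Pi\phi\|\le Cm^{-J/4}\|\phi\|$.*

*Proof.* We may assume that $\phi$ is scalar, that $\phi=\mathbb E[\phi|\Sigma,Y]$, and that $m\ge4J+10$. Put $\epsilon=m^{-1/4}$. For a function $f$ of $(\Sigma,Y)$, let $f_k$ be its component of Hermite degree $k$ under $\mathcal N(0,K_\Sigma)$, taken separately for each $\Sigma$.

Let $f=f(Y)$ be smooth with polynomially bounded derivatives. Suppose that $k\le J$ and $\mathbb E\nabla^kf=0$. Given copies $Y_1,\dots,Y_m$, let $\Phi$ be the average of $(\nabla^kf)(\sum_ia_iY_i)$ over unit vectors $a\in\mathbb R^m$. Then $\mathbb E[\Phi|\Sigma]=\nabla^kf_k$. Applying (7) to each entry and using Mehler's formula gives
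$$\|\nabla^kf_k\|^2\le\sum_{l\ge1}\mathbb E[t^l]\,\|\nabla^kf_{k+l}\|^2,$$
where $t$ is the inner product of two independent uniform unit vectors. Also, $\|\nabla^kf_{k+l}\|^2$ equals $k!\binom{k+l}k\|f_{k+l}\|^2$ times a factor in $[(\kappa+1)^{-k},1]$.

The density of $t$ is at most $C\sqrt m\,(1-t^2)^{(m-3)/2}$. Thus $\mathbb E|t|^l\le Cm^{-l/2}$ for $l\le J+1$. For larger $l$, the binomial series gives
$$\binom{k+l}k|t|^l\le C|t|^{J+1}(1-t^2)^{-J-1}.$$
The right side has expectation at most $Cm^{-(J+1)/2}$, because $(m-3)/2-J-1\ge m/4$. Therefore

$$\|f_k\|^2\le C\sum_{l\ge1}\epsilon^{2\min(l,J+1)}\|f_{k+l}\|^2.\tag{8}$$

Now let $u=\mathbb E[\phi|Y]$. It has the required smoothness because the prior has finite support. Solving a triangular system gives a polynomial $q$ of degree at most $J$ such that $f=u-q$ has $\mathbb E\nabla^kf=0$ for all $0\le k\le J$. Put $\beta_j^2=\sum_{k>j}\|u_k\|^2$. Since $f_k=u_k$ for $k>J$, downward induction in (8) yields
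$$\|f_k\|\le C\epsilon^{J+1-k}\beta_J\qquad(k\le J).$$

As $f$ is a function of $Y$, it is orthogonal to $u-\phi$. Since $\phi_k=0$ for $k\ge2$, this means $\beta_J^2=-\sum_{k\le J}\mathbb E[(u-\phi)_kf_k]$. Hence
$$\beta_J\le C\epsilon^J\|\phi\|+C\sum_{k=2}^J\epsilon^{J+1-k}\beta_{k-1}.$$
Induction on $J$ gives $\beta_J\le C\epsilon^J\|\phi\|$. Finally $\|u-\Pi\phi\|\le\|f\|\le C\beta_J$. ∎

**Lemma 3.** *Let $Y_v$, for $v\in[0,1]^d$ with $d\le J$, be $1$-stable random vectors on one probability space that depend affinely on $v$. The corresponding projections $\Pi_v$ are smooth in $v$. Their derivatives of order at most $J+1$ have operator norm at most $C$.*

*Proof.* By (7) and the Gaussian Poincaré inequality, $\mathrm{Var}\,q(Y_v)\le2(\kappa+1)\|\nabla q(Y_v)\|^2$. For polynomials of degree at most $J$, the Hermite expansion gives $\|\nabla q(Y_v)\|^2\le J\|q(Y_v)\|^2$. Iterating both inequalities gives
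$$C^{-1}\|q(Y_v)\|^2\le\sum_{k\le J}|\mathbb E\nabla^kq(Y_v)|^2\le C\|q(Y_v)\|^2.$$

Let $\mathsf L_v$ send a tuple of symmetric tensors $(T_k)_{k\le J}$ to $q(Y_v)$, where $q$ is the polynomial with $\mathbb E\nabla^kq(Y_v)=T_k$. The display shows that $\mathsf L_v$ and $(\mathsf L_v^*\mathsf L_v)^{-1}$ are bounded uniformly on the cube.

The system defining the Taylor coefficients of $q$ is triangular with identity diagonal blocks. Its other entries are multiples of moments of $Y_v$. So $\mathsf L_v$ is a polynomial in $v$ of degree at most $2J$. By interpolation, its derivatives are also bounded by $C$. Now differentiate $\Pi_v=\mathsf L_v(\mathsf L_v^*\mathsf L_v)^{-1}\mathsf L_v^*$. ∎

### 4.3. Comparing Designs for a Pure Label

In Propositions 1–3, $\eta\in(0,1)$ is any fixed exponent, $m=\lceil M^\eta\rceil$, and $k$ is a positive integer with $km\le M$. The bounds hold uniformly over priors.

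**Proposition 1.** *Let $E$ be $k$-small and let $F$ be a $km$-bundle. If $Z$ is $(m(E+F),1/2)$-pure, then*
$$I(Z;E)\le2I(Z;\widetilde F)+M^{-3}.$$

*Proof.* Let $h=M^{-\eta/20}$. We write $\varepsilon$ for any term bounded by $CM^ch^{J-c}$, where $c$ is an absolute constant that does not depend on $J$. We choose $J$ at the end.

Write the data of $E$ as $X=X^\circ+g$, where $X^\circ\mid\Sigma\sim\mathcal N(0,\Sigma_E-\mathrm{Id})$. Put $X_w=wX^\circ+g$. Split $F$ into $k$-bundles $F_1,\dots,F_m$, so that $n^{F_j}\ge n^E$. Decompose their data in the same way and put $U_j=hX_j^\circ+g_j$. The vector $(U_1,\dots,U_m)$ is a degradation of $\widetilde F$.

Each vector $Y_v$ below is a Gaussian degradation of $E+F$ with covariance spectrum in $[1,\kappa+1]$. By Lemma 1 it is $m$-stable under every $\pi_z$. We take all projections conditionally on $Z$. Each $\phi$ below is admissible and has $\|\phi\|\le CM$, so the error in Lemma 2 is $\varepsilon$.

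**Step 1: Predicting a derivative.** Let $(Y_v)_{v\in[0,1]}$ be an affine family of functions of $(Y,g')$, where $g'$ is independent of $(Z,Y)$. Suppose that a matrix $D=D(Z,Y)$ satisfies $\|\partial_v\Pi_v\phi|_{v=0}-Dg'\|\le\varepsilon$. We claim that

$$\mathrm{dist}(D\mid Y)\le\frac Ch\int_1^2\Delta(\phi\mid Y_{ht})\,dt+\varepsilon.\tag{9}$$

Choose a polynomial $\chi$ with $\int_1^2\chi(t)t^jdt=\mathbf 1\{j=1\}$ for $0\le j\le J$. By Lemma 3 and Taylor's theorem, $Dg'$ is within $\varepsilon$ of $h^{-1}\int_1^2\chi(t)\Pi_{ht}\phi\,dt$. By Lemma 2, the right side of (9) therefore bounds $\|Dg'-G\|$, where
$$G=h^{-1}\int_1^2\chi(t)\,\mathbb E[\phi|Y_{ht}]\,dt.$$
Since $G$ is a function of $(Y,g')$,
$$D-\mathbb E[Gg'^\top|Y]=\mathbb E[(Dg'-G)g'^\top|Z,Y].$$
Bessel's inequality for the coordinates of $g'$ proves (9).

**Step 2: Bounding information by a covariance discrepancy.** Let $\mathcal U$ be any collection of the $U_j$. We claim that

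$$I(Z;X\mid\mathcal U)\le Ch^{-2}\int_0^1\Delta(\Sigma_E\mid X_w,\mathcal U)^2\,dw+\varepsilon.\tag{10}$$

Bounding information through Stein kernels is an idea of Ledoux, Nourdin and Peccati [16]. Here the reference law is an arbitrary mixture, and Step 1 replaces their curvature assumption.

Fix $w\in(0,1]$ and let $Y=(X_w,\mathcal U)$. Derivatives act on the variable $y$ that represents $X_w$. Put
$$\zeta=\mathbb E[X^\circ|Z,Y]-\mathbb E[X^\circ|Y],\qquad H=\mathbb E[\Sigma_E|Z,Y]-\mathbb E[\Sigma_E|Y],\qquad e(w)=\|\zeta\|.$$
Let $\mu_z$ and $\mu$ be the densities of $Y$ with and without conditioning on $Z=z$. Let $\tau_z$ and $\tau$ be the corresponding posterior means, given $Y$, of $\mathrm{Id}+w^2(\Sigma_E-\mathrm{Id})$.

Differentiating the Gaussian densities gives
$$\mathrm{div}(\mu_z\tau_z)=-y\mu_z,\qquad \mathrm{div}(\mu\tau)=-y\mu,\qquad \nabla\log(\mu_z/\mu)=w\zeta.$$
It follows that $\mathrm{div}(\mu_z(\tau_z-\tau))=-w\mu_z\tau\zeta$. Write $\Pi X^\circ=q_Z(Y)$ with $q_Z$ a polynomial vector field, and note that $\tau_Z-\tau=w^2H$. Integrating by parts against $q_Z$ gives
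$$\mathbb E[q_Z^\top\tau\zeta]=w\,\mathbb E\langle H,\nabla q_Z\rangle.$$
By Lemma 2, $q_Z$ is within $\varepsilon$ of $\mathbb E[X^\circ|Y]+\zeta$. Both $\zeta$ and $H$ are orthogonal to all functions of $Y$, and $\mathrm{Id}\preceq\tau\preceq\kappa\,\mathrm{Id}$. Hence

$$e(w)^2\le\|H\|\,\mathrm{dist}(\nabla q_Z\mid Y)+\varepsilon.\tag{11}$$

Take $Y_v=(X_w+vg',\mathcal U)$ and $\phi=X^\circ$. The coefficients of the polynomial representing $\Pi_v\phi$ are smooth and even in $v$. Thus $\partial_v\Pi_v\phi|_0=\nabla q_Z(Y)g'$. By (9) and rescaling,
$$\mathrm{dist}(\nabla q_Z\mid Y)\le\frac Ch\int_1^2e\Big(\frac w{\sqrt{1+h^2t^2}}\Big)dt+\varepsilon.$$

By (6), $\mathcal I:=I(Z;X|\mathcal U)$ equals $\int_0^1we(w)^2dw$. For $a\ge1$ we have $\int_0^1we(w/a)^2dw\le a^2\mathcal I$. Integrating (11) against $w\,dw$ and using Cauchy–Schwarz gives
$$\mathcal I\le Ch^{-1}\Big(\mathcal I\int_0^1\|H\|^2dw\Big)^{1/2}+\varepsilon,$$
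which implies (10).

**Step 3: One more bundle predicts the covariance.** Let $Y=(X_w,\mathcal U)$, and suppose that $U=U_j$ is not in $\mathcal U$. We claim that

$$\mathrm{dist}\big(\mathbb E[\Sigma_E|Z,Y]\,\big|\,Y,U\big)^2\le Ch^{-8}I(Z;U\mid Y)+\varepsilon.\tag{12}$$

Let $K=(1-h^2)\mathrm{Id}+h^2\Sigma_{F_j}$ be the covariance of $U$ given $\Sigma$. Take $Y_v=(vU+g',Y)$ and $\Psi(v)=\Pi_vU$, and work under one $\pi_z$. Since $\mathbb E[U|\Sigma,Y_0]=0$, we have $\Psi(0)=0$. Differentiating $\Psi=\Pi_v\Psi$ then shows that $\Psi'(0)$ lies in the range of $\Pi_0$.

For a polynomial $q$ of degree at most $J$, differentiate $\mathbb E[\Psi(v)q(Y_v)]=\mathbb E[Uq(Y_v)]$ at zero. Gaussian integration by parts gives
$$\mathbb E[\Psi'(0)q(Y_0)]=\mathbb E[K\nabla_{g'}q(Y_0)]=\mathbb E[Kg'q(Y_0)].$$
So $\Psi'(0)=\Pi_0(Kg')$. By Lemma 2 this is within $\varepsilon$ of $Dg'$, where $D=\mathbb E[K|Z,Y]$.

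Apply (9) with $(Y,U)$ in place of $Y$. By (6), $\int_1^2\Delta(U|Y_{ht})^2dt\le h^{-2}I(Z;U|Y)$. Therefore
$$\mathrm{dist}(D\mid Y,U)\le Ch^{-2}I(Z;U|Y)^{1/2}+\varepsilon.$$
By (2) and $n^{F_j}\ge n^E$, the left side is at least $h^2$ times the distance in (12). This proves (12). It is the step that uses the pairwise sample sizes.

**Step 4: Removing the extra bundle.** Arrange the $U_j$ in groups of $J$, and let $\mathcal U_i$ consist of the first $i$ groups. Number the members of group $i$ by $1,\dots,J$, and take
$$Y_v=\big(X_w,\ \mathcal U_{i-1},\ (v_jX^\circ_j+g_j)_{j\le J}\big),\qquad v\in[0,1]^J.$$
By Lemma 3, the mixed difference $\sum_{S\subseteq[J]}(-1)^{\#S}\Pi_{h\mathbf 1_S}$ has norm at most $Ch^J$. At $v=h\mathbf 1_S$, the members outside $S$ are independent noise. So Lemma 2 gives
$$\Big\|\sum_{S\subseteq[J]}(-1)^{\#S}\,\mathbb E[\Sigma_E|Z,X_w,\mathcal U_{i-1},U_S]\Big\|\le\varepsilon.$$

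Solve for the term $S=[J]$. Apply (12) to each other term, using some $j\notin S$. By the chain rule, each mutual information that appears is at most $I(Z;\mathcal U_i|X_w,\mathcal U_{i-1})$. Thus

$$\Delta(\Sigma_E\mid X_w,\mathcal U_i)^2\le Ch^{-8}I(Z;\mathcal U_i\mid X_w,\mathcal U_{i-1})+\varepsilon.\tag{13}$$

**Step 5: Averaging over groups.** Let $a_i=I(Z;X,\mathcal U_i)$, which is nondecreasing in $i$, and let $b=I(Z;\widetilde F)$. By (10) and (13),
$$a_i\le b+Ch^{-10}\int_0^1I(Z;\mathcal U_i\mid X_w,\mathcal U_{i-1})\,dw+\varepsilon.$$
Average this over $l<i\le l+N$, with $N=\lceil2Ch^{-10}\rceil$. The integrands sum to at most $a_{l+N}$, so
$$a_l\le b+\tfrac12a_{l+N}+\varepsilon.$$

Iterate $\lceil10\log M\rceil$ times. This uses at most $CM^{\eta/2}\log M\le m$ of the $U_j$. Since every $a_i\le4\kappa M^2$, we obtain $a_0\le2b+\varepsilon+M^{-4}$. Finally, choose $J=J(\eta)$ so that $\varepsilon\le M^{-4}$ for large $M$. ∎

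### 4.4. Comparing Designs for an Arbitrary Prior

We omit $\pi$ from $\Gamma$ when it is fixed.

**Lemma 4.** *Let $E_0,\dots,E_N,W$ be experiments with $I(\Sigma;E_j)\le I_{\max}$ for all $j$, and let $0<\lambda'\le\lambda$. Suppose that for each $j<N$, every $(E_{j+1},\lambda)$-pure label satisfies $I(Z;E_j)\le2I(Z;W)+\epsilon$. Then, for a constant $C_N$ depending only on $N$,*
$$\Gamma_\lambda(E_0)\le C_N\big[\Gamma_{\lambda'}(W)+\epsilon+(\lambda'/\lambda)^NI_{\max}\big].$$

*Proof.* Let $Z_0$ maximize (3) for $(E_0,\lambda)$. Obtain $Z_j$ by appending to $Z_{j-1}$ a maximizer for $(E_j,\lambda)$ under $\pi_{Z_{j-1}}$. Then $Z_j$ is $(E_j,\lambda)$-pure. Put $a_j=I(Z_j;E_j)$ and $s_j=a_0+\dots+a_j$.

The maximum in (3) is nonnegative, so
$$\lambda I(Z_j;\Sigma|Z_{j-1})\le I(Z_j;E_j|Z_{j-1})\le a_j.$$
Summing gives $\lambda I(Z_j;\Sigma)\le s_j$. The hypothesis and the definition of $\Gamma_{\lambda'}$ now give, for $j<N$,
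$$a_j\le I(Z_{j+1};E_j)\le2\Gamma_{\lambda'}(W)+\epsilon+2(\lambda'/\lambda)s_{j+1}.$$
So $s_j$ is at most $N$ times the right side. Iterate, using $\Gamma_\lambda(E_0)\le s_0$ and $s_N\le(N+1)I_{\max}$. ∎

In the next two proofs, let $N=\lceil6/\eta\rceil$, $\eta_1=\eta/(6N)$ and $m_1=\lceil M^{\eta_1}\rceil$. For large $M$ we have $(12m_1^3)^N\le m$ and $m^{-N}\kappa M^2\le M^{-3}$.

**Proposition 2.** *Let $E$ be $k$-small, let $F$ be a $km$-bundle, and let $0<\lambda\le1/2$. Then*
$$\Gamma_\lambda(E)\le C\,\Gamma_{\lambda/m}(\widetilde F)+CM^{-3}.$$

*Proof.* Put $E_0=E$ and $k_j=k(4m_1^2)^j$. For $j<N$, choose a $k_jm_1$-bundle $F_j$ inside $F$ and set $E_{j+1}=m_1(E_j+F_j)$. By induction $E_j$ is $k_j$-small, and $k_N\le km$. Proposition 1 with exponent $\eta_1$ verifies the hypothesis of Lemma 4 for $W=\widetilde F$. Apply that lemma with $\lambda'=\lambda/m$ and $I_{\max}=\kappa M^2$. ∎

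The blocks of $B$ need not be copies of one another, so we need one more extension. A *pool* $\mathcal F=(F_1,\dots,F_Q)$ is the experiment that picks a uniform index and reveals it, together with the data of that design. Thus $I(Z;\mathcal F)=Q^{-1}\sum_\omega I(Z;F_\omega)$.

**Proposition 3.** *Let $\mathcal E$ be a pool of $k$-small designs, let $\mathcal F$ be a pool of $km$-bundles, and let $0<\lambda\le1/m$. Then*
$$\Gamma_\lambda(\mathcal E)\le C\,\Gamma_{\lambda/m}(\widetilde{\mathcal F})+CM^{-3}.$$

*Proof.* Put $E_0=\mathcal E$ and $k_j=k(12m_1^3)^j$. For $j<N$, let $E_{j+1}$ be any $4k_jm_1^3$-bundle, viewed as a pool with one member. The members of $E_j$ are $k_j$-small.

Suppose that $Z$ is $(E_{j+1},\lambda)$-pure. Take any member $E$ of $E_j$, any member $F$ of $\mathcal F$, and a $k_jm_1$-bundle $F'$ inside $F$. The design $G=m_1(E+F')$ is $4k_jm_1^2$-small. Since $\lambda\le1/(4m_1)$, Proposition 2 with exponent $\eta_1$ gives, for every $z$,
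$$\Gamma_{1/4}(G;\pi_z)\le C\,\Gamma_{1/(4m_1)}(\widetilde E_{j+1};\pi_z)+CM^{-3}=CM^{-3}.$$

Obtain $Z'$ by appending to $Z$ a maximizer for $(G,1/2)$ under $\pi_Z$. Then
$$\tfrac12I(Z';\Sigma|Z)\le I(Z';G|Z)\le\tfrac14I(Z';\Sigma|Z)+CM^{-3},$$
so $I(Z';\Sigma|Z)\le CM^{-3}$. The label $Z'$ is $(G,1/2)$-pure, and Proposition 1 gives
$$I(Z;E)\le I(Z';E)\le2I(Z';\widetilde F)+M^{-3}\le2I(Z;\widetilde F)+CM^{-3}.$$
Average over $E$ and $F$, and apply Lemma 4 as before. ∎

### 4.5. Purifying a Prior with Data

So far, labels could depend directly on $\Sigma$. The next lemma produces a useful label from observations. Its proof combines a coupling argument in the style of [19] with an information bound on overfitting in the style of [20].

**Lemma 5.** *Let $L\ge1$ be an integer, let $\lambda>0$, and let $\mathcal F=(F_1,\dots,F_Q)$ be a pool with $Q\ge(\kappa+1)L^2/\lambda$. There is a label $Z$, which is a randomized function of the data of $F_1+\dots+F_Q$, such that*
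$$\mathbb E\,\Gamma_{2\lambda}(\widetilde{\mathcal F};\pi_Z)\le L^{-1}\Gamma_\lambda(\mathcal F;\pi).$$

*Proof.* Let $\mathcal F^s$ be the pool with Gaussian noise of variance $s$ added. For $0\le j\le L$, put $\lambda_j=\lambda(1+j/L)$ and $\gamma_j=\Gamma_{\lambda_j}(\mathcal F^{j/L};\pi)$. Choose $j<L$ with $\gamma_j-\gamma_{j+1}\le\gamma_0/L$. Let $Z^*$ attain $\gamma_{j+1}$, and put $I^*=I(Z^*;\Sigma)$.

Let $X=(X_1,\dots,X_Q)$ be the observed data with noise of variance $j/L$ added. Draw $Z$ from the conditional law of $Z^*$ given $X$, using independent randomness. Then $(Z,X)$ has the same law as $(Z^*,X)$, and
$$I(Z;\Sigma)+I(Z;X|\Sigma)=I(Z;X)\le I^*.$$
The $X_\omega$ are independent given $\Sigma$, so $\sum_\omega I(Z;X_\omega|\Sigma)\le I^*$.

Apply Talagrand's inequality conditionally on $(\Sigma,Z)$. It couples $X_\omega$ with a copy $X'_\omega$ that is conditionally independent of $Z$ given $\Sigma$, in such a way that
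$$\|X_\omega-X'_\omega\|^2\le2(\kappa+1)I(Z;X_\omega|\Sigma).$$
The chain rule and the Gaussian channel bound $I(\xi;\xi+g)\le\|\xi\|^2/2$, used conditionally on $X'_\omega$, give
$$I(Z;X_\omega+L^{-1/2}g)\le I(Z;X'_\omega)+\tfrac L2\|X_\omega-X'_\omega\|^2.$$

The left side is unchanged if $Z$ is replaced by $Z^*$. Averaging over $\omega$ gives
$$I(Z;\mathcal F^{j/L})\ge I(Z^*;\mathcal F^{(j+1)/L})-\lambda I^*/L.$$
Since $I(Z;\Sigma)\le I^*$, we get $I(Z;\mathcal F^{j/L})-\lambda_jI(Z;\Sigma)\ge\gamma_{j+1}$. By (5),
$$\mathbb E\,\Gamma_{\lambda_j}(\mathcal F^{j/L};\pi_Z)\le\gamma_j-\gamma_{j+1}\le\gamma_0/L.$$
The monotonicity of $\Gamma$ finishes the proof. ∎

### 4.6. Proof of Theorem 1

**Constructing the label.** Fix a prior with finite support in $\mathcal S$. Set
$$T=\lceil40/\delta\rceil,\qquad L=\lceil M^{\delta/10}\rceil,\qquad \eta=\frac\delta{40T},\qquad m=\lceil M^\eta\rceil,$$
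$$k_t=m(3m)^t,\qquad \lambda_t=m^{-1}(2m)^{-t},\qquad Q=\lceil(\kappa+1)L^2/\lambda_T\rceil.$$
Let $\mathcal F_0=mA$. For $1\le t\le T$, let $\mathcal F_t$ be a pool of $Q$ bundles with $k_t$ blocks each. We take all these blocks to be distinct blocks of $B$, which is possible because $TQk_T\le CM^{3\delta/10}\le P$.

For $t=T,T-1,\dots,1$, apply Lemma 5 to $(\mathcal F_t,\lambda_t)$ under the current prior. Then condition the prior on the label obtained. The data of each round are independent of the earlier labels given $\Sigma$, so the lemma applies in every round. Let $Z$ collect all the labels. It is a randomized function of the data of $B$.

Let $\gamma_t$ be the expectation of $\Gamma_{\lambda_t}(\mathcal F_t)$ under the prior in force after rounds $T,\dots,t+1$. The members of $\mathcal F_{t-1}$ are $3k_{t-1}$-small, and $\lambda_{t-1}/m=2\lambda_t$. So Proposition 3 and Lemma 5 give
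$$\gamma_{t-1}\le C\gamma_t/L+CM^{-3}.$$
Since $\gamma_T\le\kappa M$ and $L^T\ge M^4$,

$$\mathbb E\,\Gamma_{1/m}(mA;\pi_Z)\le CM^{-3}.\tag{14}$$

**The label determines the answer.** Fix $z$ and draw $\Sigma^0\sim\pi_z$. Given $\Sigma^s$, draw data $W^s$ from $mA$. Then draw $\Sigma^{s+1}$ from the posterior of $\pi_z$ given $W^s$. This Markov chain is stationary, and $\Sigma^0$ is a label for $\Sigma^s$. Hence
$$I(\Sigma^0;\Sigma^{s+1})\le I(\Sigma^0;W^s)\le m^{-1}I(\Sigma^0;\Sigma^s)+\Gamma_{1/m}(mA;\pi_z).$$
Also $I(\Sigma^0;\Sigma^1)\le\kappa M^2$. Take $S=\lceil5/\eta\rceil+1$. By (14) and Pinsker's inequality, the law of $(\Sigma^0,\Sigma^S)$ is within total variation distance $CM^{-3/2}$ of $\pi_z\otimes\pi_z$, on average over $z$.

Apply the given estimator to each of the $m$ replicates in $W^s$. By Hoeffding's inequality, more than half of the estimates lie within $r$ of $\theta(\Sigma^s)$, except with probability $e^{-m/18}$. The same holds for $\theta(\Sigma^{s+1})$, because $(\Sigma^{s+1},W^s)$ and $(\Sigma^s,W^s)$ have the same law. Two majorities intersect. So $\rho(\theta(\Sigma^0),\theta(\Sigma^S))\le2Sr$, except with probability $2Se^{-m/18}$.

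Our estimator draws $\Sigma'\sim\pi_Z$ and outputs $\theta(\Sigma')$. Given $Z=z$, the pair $(\Sigma,\Sigma')$ has law $\pi_z\otimes\pi_z$. Its Bayes error at accuracy $2Sr$ is therefore at most $CM^{-3/2}$.

**From priors to the worst case.** By total boundedness there is a finite $\mathcal S_0\subseteq\mathcal S$ with the following property. For each $\Sigma\in\mathcal S$, some $\Sigma_0\in\mathcal S_0$ gives data laws within total variation distance $M^{-2}$ of those of $\Sigma$, under both $A$ and $B$. The success events of the given estimator for $\Sigma$ and $\Sigma_0$ must then intersect. So $\rho(\theta(\Sigma),\theta(\Sigma_0))\le2r$.

The error vectors of randomized estimators form a convex subset of $[0,1]^{\mathcal S_0}$. By the minimax theorem, one estimator has error at most $CM^{-3/2}$ throughout $\mathcal S_0$. On $\mathcal S$ it has accuracy $2(S+1)r\le C_0r/\delta^2$ and error at most $CM^{-3/2}+M^{-2}\le1/M$. ∎

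### 4.7. Proof of Theorem 2

We use eigenvalues in $[1/2,3/2]$. Doubling the covariance gives (1).

**(a)** Let $a=1/(2\sqrt R)$, $k=2000R^2$ and $L=3(16R)^k$. Take $L$ independent groups of unit-variance variables $(x_1,\dots,x_k,y_1,\dots,y_k)$, so that $p=2kL$. Each group has its own permutation $\sigma$ and signs $s_i$. Its only nonzero correlations are $\mathrm{Cov}(x_i,y_{\sigma(i)})=as_i$. The product $b=\prod_is_i$ is the same in all groups, and the problem is to find $b$.

In one complete sample, the product of the signs of all variables in a group has mean $b(\frac2\pi\arcsin a)^k$. Its squared mean is at least $(16R)^{-k}$. By Chebyshev's inequality, a majority vote over the groups has error at most $1/3$.

For $D_R$, choose $\sigma$ and $s$ uniformly given $b$, independently across groups. For the data on the pair $(x_i,y_j)$, write the likelihood ratio of correlation $\pm a$ against $0$ as $e_{ij}\pm o_{ij}$. Under zero correlations the $o_{ij}$ are independent and centered, with $\mathbb Eo_{ij}^2\le(1-a^2)^{-R}\le4/3$. The mixture likelihood ratio of one group is
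$$\frac1{k!}\sum_\sigma\Big(\prod_ie_{i\sigma(i)}+b\prod_io_{i\sigma(i)}\Big).$$
The products $\prod_io_{i\sigma(i)}$ are orthogonal for distinct $\sigma$. So the total variation distance between the two full mixtures is at most
$$L\Big(\frac{(4/3)^k}{k!}\Big)^{1/2}\le3\Big(\frac{1024eR^2}{3k}\Big)^{k/2}<0.02.$$
Every test therefore has Bayes error at least $0.49$.

**(b)** Let $S$ be a symmetric matrix with zero diagonal and independent uniform signs above it. Put $\Sigma=\mathrm{Id}+S/(6\sqrt p)$. The pair data are defined for every $S$. Standard bounds for Wigner matrices give $\|S\|_{\rm op}\le3\sqrt p$ with probability $1-o(1)$, and $\mathbb E\|S\|_{\rm op}^2=O(p)$.

Let $\Lambda(x)=x^\top Sx/|x|^2$, with $\Lambda(0)=0$. When $\|S\|_{\rm op}\le3\sqrt p$, Chebyshev's inequality shows that a true sample has $\Lambda(x)/\sqrt p\to1/6$ in probability. A synthetic sample $\widehat x$ within total variation distance $1/50$ would therefore satisfy
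$$\mathbb E\Lambda(\widehat x)\ge\big(0.98/6-0.06-o(1)\big)\sqrt p\ge\sqrt p/10.$$

On the other hand, $\mathbb E\Lambda(\widehat x)\le\mathbb E\|\bar S\|_{\rm op}$, where $\bar S=\mathbb E[S|\text{data}]$. The entries of $\bar S$ above the diagonal are independent, centered and bounded by one. By Pinsker's inequality their variances are at most $2I(S_{ij};\text{data})\le CR/p$.

Latała's theorem [21] applies to a $p\times p$ matrix with independent centered entries whose second and fourth moments are at most $v$. It bounds the expected operator norm by $C(\sqrt{pv}+(p^2v)^{1/4})$. Applied to the upper triangle of $\bar S$, it gives $\mathbb E\|\bar S\|_{\rm op}\le C(\sqrt R+(pR)^{1/4})$. This is a contradiction when $R\le cp$ and $c$ is small. ∎

## 5. CONCLUSION

For well-conditioned Gaussian models and fixed designs, the pairwise sample sizes determine which estimation and testing problems can be solved, up to a subpolynomial factor in the counts and a constant factor in accuracy. Upper and lower bounds proved for one convenient design therefore carry over, with these losses, to every design with the same counts. Three questions remain open: whether the overhead can be made polylogarithmic, how it depends on $\kappa$, and whether efficient estimators can be transferred efficiently.

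## References

[1] L. Zheng and G. I. Allen, "Learning Gaussian graphical models with differing pairwise sample sizes," in *ICASSP*, 2022.

[2] L. Zheng and G. I. Allen, "Graphical model inference with erosely measured data," arXiv:2210.11625, 2022.

[3] G. Vinci, G. Dasarathy, and G. I. Allen, "Graph quilting: graphical model selection from partially observed covariances," arXiv:1912.05573, 2019.

[4] G. Dasarathy, "Gaussian graphical model selection from size constrained measurements," in *ISIT*, 2019.

[5] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity," *Annals of Statistics*, vol. 40, 2012.

[6] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, vol. 20, 2014.

[7] T. T. Cai and A. Zhang, "Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data," *Journal of Multivariate Analysis*, vol. 150, 2016.

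[8] S. Park, X. Wang, and J. Lim, "Estimating high-dimensional covariance and precision matrices under general missing dependence," *Electronic Journal of Statistics*, vol. 15, 2021.

[9] L. Le Cam, "Sufficiency and approximate sufficiency," *Annals of Mathematical Statistics*, vol. 35, 1964.

[10] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures & Algorithms*, vol. 49, 2016.

[11] G. Bresler and A. Harbuzova, "Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation," arXiv:2503.02802, 2025.

[12] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Allerton Conference*, 1999.

[13] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Transactions on Information Theory*, vol. 21, 1975.

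[14] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields*, vol. 176, 2020.

[16] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geometric and Functional Analysis*, vol. 25, 2015.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.

[19] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Transactions on Information Theory*, vol. 62, 2016.

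[20] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *NeurIPS*, 2017.

[21] R. Latała, "Some estimates of norms of random matrices," *Proceedings of the American Mathematical Society*, vol. 133, 2005.
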